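# MULTIPLY, THEN DIVIDE: A SHORT PROOF OF THE DEPTH-WEIGHTED LOWER BOUND FOR GATED LOOKUP INJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) showed that the lookup table of a hard-attention Transformer can by itself supply VC dimension $\Omega(\Omega_\Lambda\log T)$, where $T$ is the context length and $\Omega_\Lambda$ weights each lookup parameter by its remaining depth. We give a short, self-contained proof. Labels are the binary digits of a table entry $a$. The lookup gate multiplies $a$ by $2^j$, the remaining attention layers take the fractional part by long division, and the read-out compares the result with $\frac12$. The witness has width 10, one head per layer, one register and no feed-forward computation. It gives the theorem over its full range with explicit constants, and reduces the backbone from $O(pL)$ to $O(L)$ parameters at depth $L+1$ and slice width $p$.

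## 1 INTRODUCTION

A table entry is cheap to fetch, but it can determine many labels. Anonymous (2026) make this precise for *gated lookup injection* (GLI), a model of per-layer embeddings. Their central result, Theorem 8 of that paper, is that an entry followed by $L-\ell$ attention layers is worth $\Omega((L-\ell)\log T)$ shattered points, even with the rest of the network frozen.

Their proof adapts the recursive retrieval machine of Yang et al. (2026). Labels are grouped into addresses, and addresses are packed into a real number. Each layer follows one address to a context position, reads a bit there, decides whether that bit was requested, and shifts to the next address. Much of the proof is spent carrying the right bit to the output while suppressing the others.

**Selecting the bit before decoding.** The GLI gate is a multiplier, which makes that work unnecessary. Multiplying an entry by $2^j$ moves the requested bit to just after the binary point. What remains is the same task for every sample: discard the integer part. Table 1 shows what this removes.

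Table 1: The two witnesses.

| | Anonymous (2026) | This paper |
|---|---|---|
| Label encoding | bits into addresses into a real | binary digits |
| Role of the context | lists a bit of every address | only token counts matter |
| Selection | three families of three-ReLU hat gates | one ReLU per table column |
| Feed-forward blocks | shift, clear, guard, accumulate | zero |
| Scalars updated after layer 0 | $3\lfloor p/3\rfloor+1$ | 1 |
| Heads per layer | 3, then $\lfloor p/3\rfloor$ | 1 |
| Width | $16+3\lfloor p/3\rfloor$ | 10 |
| Backbone size | $O(pL)$ nonzero weights | $O(L)$, zeros included |

The paper contributes:

- **A one-register proof.** Theorem 2 contains the lower bound of Anonymous (2026). It rests on two calculations, one for the gate (Lemma 5) and one for attention (Lemma 6), and uses no outside result.
- **A sharp count for quantised tables.** Given enough remaining depth, each $b$-bit entry used by the witness carries $b-1$ labels (Corollary 3).

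## 2 SETUP

### 2.1 Backbone

The model is that of Anonymous (2026). Layers are numbered $0,\dots,L$, and an input is a sequence $x_0,\dots,x_{T-1}$ over a vocabulary of $K$ tokens. Position $t$ starts in the state
$$h_t^{\rm in}=\mathsf{TE}_0(x_t)+\mathsf{PE}(t)\in\mathbb R^d .$$
The injective token embedding $\mathsf{TE}_0$ and the positional encoding $\mathsf{PE}$ are chosen with the architecture and are not trained.

Each layer applies causal average-hard attention and then a position-wise ReLU feed-forward network (FFN), both with residual connections. A head forms queries, keys and values by affine maps. At position $i$ it returns the mean value over those $t\le i$ whose key has the largest inner product with the query. The classifier outputs $\mathbf 1[w_{\rm out}^\top h_{T-1}>0]$ after layer $L$. Arithmetic is exact, and $\mathcal F^{01}_{\mathcal A}$ is the set of classifiers that an architecture $\mathcal A$ realises with real parameters.

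### 2.2 Gated lookup injection

**Definition 1** (GLI; Anonymous, 2026)**.** Fix a set of layers $\Lambda$, a slice width $p$ and a scalar $s>0$. Each $\ell\in\Lambda$ has a table slice $E^{(\ell)}\in\mathbb R^{K\times p}$ and linear maps $P^{(\ell)}_{\rm in},P^{(\ell)}_{\rm proj}:\mathbb R^d\to\mathbb R^p$ and $P^{(\ell)}_{\rm out}:\mathbb R^p\to\mathbb R^d$. After its FFN, layer $\ell$ performs
$$h_t\leftarrow h_t+P^{(\ell)}_{\rm out}\Big(\mathrm{ReLU}\big(P^{(\ell)}_{\rm in}h_t\big)\odot s\big(P^{(\ell)}_{\rm proj}h^{\rm in}_t+E^{(\ell)}[x_t]\big)\Big).\tag{1}$$

Here the key of a token is the token itself, as in the original witness.

### 2.3 The depth-weighted budget

The parameter count of the mechanism and its depth-weighted version are
$$W_{\rm lut}=(K+3d)\,p\,|\Lambda|,\qquad \Omega_\Lambda=(K+3d)\,p\sum_{\ell\in\Lambda}(L-\ell+1).\tag{2}$$
The remaining parameters form the backbone, and $W$ is the total count.

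## 3 LOWER BOUND

**Theorem 2** (Lower bound)**.** *Let $L\ge1$, $T\ge5$, $p\ge1$, $\Lambda\subseteq\{0,\dots,L-1\}$ and $K>2L+p$. There is a GLI architecture $\mathcal A$ with depth $L+1$, context length $T$, width $10$ and $O(L)$ backbone parameters that shatters*
$$N=(K-2L-p)\,p\,\lfloor\log_2T\rfloor\sum_{\ell\in\Lambda}(L-\ell)\tag{3}$$
*inputs by varying its table alone. In particular, if $K\ge4(L+p)$, then*
$$\mathrm{VCdim}(\mathcal F^{01}_{\mathcal A})\ \ge\ \frac14\Big(Kp\sum_{\ell\in\Lambda}(L-\ell)\Big)\log_2T\ =\ \Omega(\Omega_\Lambda\log T).\tag{4}$$
*Under uniform placement, $\Lambda=\{0,\dots,L-1\}$, we have $W_{\rm lut}=\Theta(W)$ and the bound (4) is $\Omega(WL\log T)$.*

Theorem 8 of Anonymous (2026) asserts (4) with an unspecified constant $c$ and an $O(pL)$ backbone, for $L\ge2$, $p\ge3$, $T\ge C_0$ and $K\ge C_0(L+p)$. It follows with $c=\frac14$ and $C_0=5$.

**The construction.** Store labels $y_0,\dots,y_{J-1}$ in the binary number $a=(0.y_0y_1\dots y_{J-1}1)_2$. For $0\le j<J$ the fractional part of $2^ja$ is $(0.y_j\dots y_{J-1}1)_2$. The final digit 1 ensures that
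$$2^ja\notin\mathbb Z\qquad\text{and}\qquad \mathrm{frac}(2^ja)>\tfrac12\iff y_j=1.\tag{5}$$

A sample names a table entry in some slice $\ell$, together with a digit $j$. Layer 0 sums the token embeddings, and the gate uses that sum to write $2^ja$ into a register. Attention over $T$ positions can find and subtract one base-$T$ digit of the register. The $L-\ell$ remaining layers therefore remove its integer part whenever $2^j\le T^{L-\ell}$, which allows $J=(L-\ell)\lfloor\log_2T\rfloor$ labels per entry. Table 2 gives an example, and Section A gives the full proof.

Table 2: The register for $T=8$, $L=2$, $\ell=0$ and labels $(y_0,\dots,y_5)=(1,0,1,1,0,1)$, so that $a=91/128$.

| $j$ | after the gate | layer 1 (mod 8) | layer 2 (mod 1) | output |
|---|---|---|---|---|
| 3 | 5.6875 | 5.6875 | 0.6875 | 1 |
| 4 | 11.375 | 3.375 | 0.375 | 0 |
| 5 | 22.75 | 6.75 | 0.75 | 1 |

## 4 CONSEQUENCES

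Since the labels are the digits of the entries, almost no storage is wasted.

**Corollary 3** (Quantised tables)**.** *In the witness of Theorem 2, freeze all parameters outside the table and restrict the entries to multiples of $2^{-b}$ in $[0,1)$, where $b\ge2$. With exact activations, the resulting class satisfies*
$$(K-2L-p)\,p\sum_{\ell\in\Lambda}\min\big\{(L-\ell)\lfloor\log_2T\rfloor,\ b-1\big\}\ \le\ \mathrm{VCdim}\ \le\ Kp|\Lambda|\,b .$$

*Proof.* The shattering argument of Section A works for any number $J_\ell\le(L-\ell)\lfloor\log_2T\rfloor$ of labels per entry of slice $\ell$, and uses $J_\ell+1$ binary digits. Take $J_\ell$ to be the displayed minimum. The upper bound holds because there are only $2^{Kp|\Lambda|b}$ tables. □

When every minimum equals $b-1$, the ratio of the two bounds is $(1-\frac{2L+p}{K})(1-\frac1b)$.

**Remark 4** (Ordinary parameters)**.** With real input vectors, as in Yang et al. (2026), the gate is not needed either. Place $2^je_\tau\in\mathbb R^n$ at the last position, where $e_\tau$ is a standard basis vector. An initial linear map with weights $a_1,\dots,a_n$ writes $2^ja_\tau$ into the register. Following it by the $L$ layers of Lemma 6 shatters $nL\lfloor\log_2T\rfloor$ points with $O(n+L)$ parameters. This is the $WL\log T$ rate in their lower bound.

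## 5 RELATED WORK

**VC dimension of Transformers.** The closest work is Anonymous (2026), to whom the model and the theorem are due, and Yang et al. (2026), who introduced recursive retrieval. From the latter we keep the idea of consuming $\log T$ bits of a stored real in each attention layer. From the former we keep marker tokens that are gathered in layer 0 and open the gate of one slice. The change is to let the gate's magnitude select the bit, so that attention only discards digits. Su & Liu (2026b) prove tight bounds for a different model, delta linear attention, also without FFNs and at any width. They decode by iterating the logistic map, a form of angle doubling, following Koiran & Sontag (1998).

**Bit extraction.** Identity (5) is classical. It is the square-wave form of the example $\mathrm{sign}(\sin ax)$ of infinite VC dimension, which Burges (1998) credits to Levin and Denker. Shen et al. (2021) use it in networks with floor and exponential activations. Trading depth for digits of a weight underlies the lower bounds of Bartlett et al. (1998; 2019).

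**Arithmetic with attention.** Counting by uniform attention and selecting a position by a quadratic score are standard devices (Barceló et al., 2024), and Lemma 6 is a variant of the second. Merrill & Sabharwal (2025) implement division of small integers in a Transformer with normalisation. Su & Liu (2026a) compose folding maps across Transformer layers to count affine regions.

## 6 CONCLUSION AND LIMITATIONS

The depth-weighted capacity of a lookup table follows from one multiplication and a long division. Each layer after the injection removes one base-$T$ digit, and so makes $\lfloor\log_2T\rfloor$ more bits of the entry readable.

Like the theorem it reproves, Theorem 2 assumes exact arithmetic, unrestricted weights, hard attention and no normalisation. Our embeddings and frozen weights contain factors as large as $T^L$, whereas the original witness uses numbers of polynomial magnitude. Both need $O(L\log T)$ bits per table entry. We do not reprove the companion upper bounds of Anonymous (2026) or their separate theorem on rounded activations. Corollary 3 quantises only the table.

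## A PROOF OF THE LOWER BOUND

### A.1 Embeddings and sample set

Put $B=\lfloor\log_2T\rfloor$ and $J_\ell=B(L-\ell)$. The state at position $t$ is
$$\big(\,1,\ t,\ t(t+1)/2,\ \ \mathrm{id},\ \ v,\ \ r\,\big)\in\mathbb R^{10},\qquad v\in\mathbb R^5 .$$
The first three coordinates come from $\mathsf{PE}$ and are never modified. The coordinate $\mathrm{id}$ numbers the token and serves only to make $\mathsf{TE}_0$ injective. The register $r$ starts at 0. The initial $v$ depends on the token:

| Token | Range | $v$ |
|---|---|---|
| scale $k$ | $0\le k<L$ | $(2^{Bk},0,0,0,0)$ |
| layer $\ell$ | $0\le\ell<L$ | $(0,\ell,\ell^2,0,0)$ |
| column $u$ | $1\le u\le p$ | $(0,0,0,u,u^2)$ |
| row $\tau$ | the other $K-2L-p$ tokens | $0$ |

There is one sample $(\tau,\ell,u,j)$ for each row token $\tau$, slice $\ell\in\Lambda$, column $u$ and digit $0\le j<J_\ell$. Write $j=Bk+i$ with $0\le i<B$. The input consists of $2^i$ copies of scale token $k$, then layer token $\ell$, then column token $u$, and then $\tau$ in all remaining positions. Since $2^i+2\le T/2+2<T$, these tokens fit and the last one is $\tau$.

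The inputs are distinct, and their number is the $N$ of (3). Each satisfies
$$2^j<2^{B(L-\ell)}\le T^{L-\ell}.\tag{6}$$

All FFN weights are zero, so the residual FFN sublayers act as the identity. After layer 0, keys and values will read only positional coordinates. It therefore suffices to follow the last position, and from now on $v$ and $r$ refer to that position.

### A.2 Layer 0 and the gate

The head of layer 0 has zero queries, so it averages over all $T$ positions. Its value map multiplies the $v$-block by $T$ and is zero elsewhere. The last token starts with $v=0$, so its $v$-block becomes the sum over the input:
$$v=(2^j,\ \ell,\ \ell^2,\ u,\ u^2).\tag{7}$$
Nothing changes $v$ afterwards.

For each $m\in\Lambda$, set $P^{(m)}_{\rm proj}=0$ and let $P^{(m)}_{\rm out}$ write $1/s$ times the sum of its $p$ inputs to $r$. Let coordinate $w$ of $P^{(m)}_{\rm in}h$ be
$$v_1-T^L\big[(v_3-2mv_2+m^2)+(v_5-2wv_4+w^2)\big].$$
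This is linear in $h$, because $h$ has a coordinate equal to 1.

**Lemma 5** (Multiplication)**.** *On the sample $(\tau,\ell,u,j)$, the injection at layer $\ell$ adds $2^jE^{(\ell)}[\tau]_u$ to $r$, and all other injections add $0$.*

*Proof.* By (7), the pre-activation of gate $(m,w)$ is $2^j-T^L[(\ell-m)^2+(u-w)^2]$. It equals $2^j$ when $(m,w)=(\ell,u)$ and is negative otherwise, by (6). Substitute into (1). □

### A.3 Division layers

For $m=1,\dots,L$, put $q=T^{L-m}$. The head of layer $m$ has query $(r/q,\,-1)$. At position $t$ its key is $(t,\,t(t+1)/2)$, and its value is $-qt$ in the register coordinate and zero elsewhere.

**Lemma 6** (Division)**.** *If $r$ enters layer $m$ in $[0,Tq)$ and is not a positive integer, the head replaces it by $r-q\lfloor r/q\rfloor\in[0,q)$.*

*Proof.* For $t\ge1$, the score of position $t$ minus that of position $t-1$ is $r/q-t$. This is nonzero, since $qt$ is a positive integer. The scores thus rise strictly up to $t=\lfloor r/q\rfloor\le T-1$ and fall strictly after it. That position is the unique maximiser, and its value is added to $r$. □

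### A.4 Shattering and parameter budget

*Proof of Theorem 2.* Choose $w_{\rm out}$ so that $w_{\rm out}^\top h=r-\frac12$. Every parameter outside the table is now fixed. Given labels $y_{\tau,\ell,u,j}\in\{0,1\}$, set
$$E^{(\ell)}[\tau]_u=\big(0.\,y_{\tau,\ell,u,0}\ \dots\ y_{\tau,\ell,u,J_\ell-1}\ 1\big)_2$$
for each row token $\tau$, and set the other rows to zero.

Fix a sample $(\tau,\ell,u,j)$ and let $a=E^{(\ell)}[\tau]_u$. By Lemmas 5 and 6, the register stays at 0 until the injection at layer $\ell$ makes it $2^ja$, and no later injection affects it. By (5) and (6), $2^ja$ is a non-integer in $[0,T^{L-\ell})$.

Apply Lemma 6 for $m=\ell+1,\dots,L$ in turn. Layer $m$ subtracts an integer and leaves a non-integer in $[0,T^{L-m})$, as the next application requires. After layer $L$ the register lies in $[0,1)$, so it equals $\mathrm{frac}(2^ja)$. By (5), the output is $y_{\tau,\ell,u,j}$. Hence all $N$ samples are shattered.

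Each layer has one head at width 10 and a zero FFN, which we may give one hidden unit. The backbone therefore has $O(L)$ parameters, zeros included.

If $K\ge4(L+p)$, then $K-2L-p\ge K/2$. Together with $B\ge\frac12\log_2T$, this gives the inequality in (4). Since $d=10$, $K\ge8$ and $L-\ell+1\le2(L-\ell)$, equation (2) gives $\Omega_\Lambda\le10\,Kp\sum_{\ell\in\Lambda}(L-\ell)$, so the bound is $\Omega(\Omega_\Lambda\log T)$. Under uniform placement, $\sum_{\ell\in\Lambda}(L-\ell)=L(L+1)/2$ and both $W_{\rm lut}$ and $W$ are $\Theta(KpL)$, so the bound is $\Omega(WL\log T)$. □
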